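\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cb}{c_{\mathrm{BM}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WG}{W_{\Gamma}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\parindent0pt
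\parskip7pt

\title{\bf Nudging on a half-sphere in thermoacoustic tomography\\
and the quantum backflow constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ThermoAcoustic Tomography (TAT), the sensors often cover a half-sphere and
the body reaches the plane of the rim. The usual visibility condition then
fails. In dimension three, with a constant sound speed, we prove that the
problem is nevertheless Lipschitz stable in $L^2$. This holds for every cap cut
by a plane from a smooth strictly convex surface, and for every body in its
convex hull at a positive distance from the sensors. For the unit half-sphere
and a concentric half-ball of radius $R<1$, we show that \emph{back and forth
nudging} (BFN), with a feedback of gain $k$ carried by the surface, converges
geometrically, but that its worst-case rate is never better than
$$
s_*(k)=1-\frac{k}{2+k}\,\frac{1-\cb}{2}.
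$$
Here $\cb\approx0.038$ is the Bracken--Melloy constant of quantum backflow.
Geometric optics predicts the same formula with $0$ in place of $\cb$. The bound
is sharp: $s_*(k)$ is the essential spectral radius of the iteration when
$R<7/9$, and the limit of its spectral radius as $R\to0$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

ThermoAcoustic Tomography (TAT) images a body through the pressure wave that it
emits after absorbing a short electromagnetic pulse. One has to find the initial
condition of a wave equation from the values of the solution on a surface. In
breast imaging this surface is at best a half-sphere, and the body extends to
the plane of its rim.

Bonnefond and Marinesque~\cite{BoM} applied to this problem the \emph{back and
forth nudging} (BFN) algorithm of Auroux and Blum~\cite{AB}. For a constant
speed in dimension three, and sensors filling a thin shell around the whole
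sphere, they derived an explicit convergence rate from a trace identity of
Finch, Patch and Rakesh~\cite{FPR}. They pointed to the half-sphere as the
realistic case, and tested its two-dimensional analogue numerically. We ask how
much of the trace identity survives on a half-sphere, and how fast BFN can
converge there.

The theory of incomplete data rests on a \emph{visibility condition}: every
line through the body has to meet the open set of sensors (see~\cite{XWAK}).
Stefanov and Uhlmann~\cite{SU} proved Lipschitz stability on every compact set
where it holds. Stability is lost when some line through the interior of the
body misses the closure of the set of sensors~\cite{SU,Ng}. Observability
hypotheses of this kind also give the convergence of iterated
observers~\cite{RTW,CO,IMT}. The half-ball under a half-sphere is a standard
example of a visible geometry (see~\cite{DK}), but the condition only holds away
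from the flat face. The lines contained in the plane of this face meet the
sphere exactly on the rim, so neither the stability theorem nor the instability
theorem applies. Other borderline situations have been studied for damped waves,
by Lebeau on the sphere~\cite{Le} and by Burq and G\'erard on the
torus~\cite{BG}. There the critical rays run along the boundary of the
observation set, whereas here they touch it at two points.

In this paper we settle this borderline case, for a constant speed in dimension
three and a body at a positive distance from the sensors.
\begin{itemize}
\item For every planar cap of a smooth strictly convex surface, Lipschitz
stability holds up to the plane of the rim. At high frequency the trace
inequality holds with the universal constant $(1-\cb)/4$, and the half-sphere
attains it (Theorem~\ref{th_trace}).
\item For the half-sphere and a concentric half-ball, BFN with a feedback
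carried by the surface converges geometrically. We give a lower bound for its
rate which is exact at high frequency if the ratio of the radii is less than
$7/9$. No gain gives a rate better than $(1+\cb)/2\approx0.519$, although at
least one half of each singularity off the plane of the rim reaches the sensors
(Theorem~\ref{th_bfn}).
\end{itemize}

The number $\cb$ was introduced by Bracken and Melloy~\cite{BrM}. It is the
largest probability that can flow to the left, for a free quantum particle of
positive momentum. Its numerical value is about $0.03845$~\cite{FK}, and bounds
are given in~\cite{TLN}. We use its formulation for a particle that starts on a
half-line, which is found in~\cite{Go,TLN}. Backflow is known to have analogues
in optics~\cite{Be}, but to our knowledge its constant has not appeared in an
inverse problem. It enters here because the acoustic energy that crosses the cap
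is exactly a Schr\"odinger probability flux. This flux can be moved to a
half-cylinder, where the vertical variable separates.

The paper is organized as follows. Section~\ref{pres} presents the problem, the
algorithm and the two theorems. Section~\ref{proof_trace} is devoted to the
trace inequality, and Section~\ref{proof_bfn} to the convergence rate.

\subsection*{Notation}
\begin{itemize}
\item We write $x=(x',x_3)\in\R^3$, $D=-i\partial$,
$\langle D\rangle=(1+|D|^2)^{1/2}$ and $\Box=\partial_{tt}-\Delta$.
\item Functions are complex valued. Norms and scalar products are those of
$L^2$, linear in the first argument. The letter $C$ denotes various constants.
\item We set $\EE(u,w)=\scal{\partial_tu}{\partial_tw}+\scal{\nabla u}{\nabla w}$,
so that $\EE(u)=\EE(u,u)$ is twice the energy.
\item A sequence is $o(1)$ if it tends to $0$ in norm. It is \emph{null} if it
tends weakly to $0$ and is supported, up to $o(1)$, in a fixed compact set.
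\item We fix a smooth $\chi_0:\R\to[0,1]$, equal to $0$ on $(-\infty,1/2]$ and
to $1$ on $[1,\infty)$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Presentation of the method and of the results}
\label{pres}

\subsection{The TAT problem with data on a cap}

Let $\Omega\subset\R^3$ be a bounded convex open set that meets the plane
$\{x_3=0\}$. We assume that its boundary $S$ is smooth and strictly convex, in
the sense of positive curvature. The sensors cover the cap
$$
\Gamma=S\cap\{x_3>0\},\qquad\text{whose base is}\quad
\Omega_0=\{x'\in\R^2:(x',0)\in\Omega\}.
$$
The body is a compact set $K\subset\Omega\cap\{x_3\ge0\}$, which may touch the
base. By the \emph{half-sphere case} we mean
$$
\Omega=B(0,1),\qquad K=K_R=\{|x|\le R,\ x_3\ge0\},\qquad 0<R<1.
$$
An object $f\in L^2(K)$ generates the pressure $p_f=\partial_tv_f$, where
$$
\Box v_f=0\ \text{ in }\R\times\R^3,\qquad v_f(0)=0,\qquad\partial_tv_f(0)=f.
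$$
Let $T$ be the diameter of $\Omega$. By Huygens' principle, $p_f$ vanishes on
$S$ for $t\ge T$. The complete data and the actual data are
$$
Wf=p_f|_{(0,T)\times S},\qquad\WG f=\one_\Gamma Wf.
$$
Both operators are bounded from $L^2(K)$ to $L^2((0,T)\times S)$; see
Section~\ref{horizontal}.

\subsection{Some useful facts about backflow}

Let $\HH=L^2(0,\infty)$, and let $B$ be the bounded self-adjoint operator on
$\HH$ with kernel
$$
B(a,b)=-\frac{\sin(a^2-b^2)}{\pi(a-b)}.
$$
The Bracken--Melloy constant is $\cb=\max\spec B$. For $\tau\neq0$, define an
operator $0\le P(\tau)\le1$ on $\HH$ by
$$
\scal{P(\tau)g}{g}=\int_0^\infty\big|e^{i\tau\partial_z^2/2}g\big|^2\ud z,
$$
where $g$ is extended by zero. This is the probability that a free particle
which starts on the half-line is found there at time $\tau$. The following facts
are known (see~\cite{Go,TLN}); we include a short proof.

\begin{Lemma}
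\label{lem_bm}
One has $0<\cb<1/2$, and $\min\spec\big(P(\tau)+P(\tau')\big)=1-\cb$ whenever
$\tau'<0<\tau$.
\end{Lemma}

\begin{proof}
Let $\Pi_\pm$ be the compression to $\HH$ of $\one_{\{\pm D_z>0\}}$. Then
$\Pi_++\Pi_-=1$, and off the diagonal $\Pi_\pm$ has kernel $\pm i/(2\pi(a-b))$.
The explicit Schr\"odinger kernel gives
\begin{equation}
\label{formula_P}
P(\tau)=E_\tau^*\,\Pi_{\sgn\tau}\,E_\tau,\qquad E_\tau=e^{iz^2/(2\tau)}.
\end{equation}
Hence $P(\tau)+P(\tau')-1$ has kernel
$$
e^{-i\beta(a^2-b^2)}\,\frac{\sin(\alpha(a^2-b^2))}{\pi(a-b)},\qquad
\alpha=\frac1{4\tau}-\frac1{4\tau'}>0,\quad\beta=\frac1{4\tau}+\frac1{4\tau'},
$$
and is unitarily equivalent to $-B$.

The kernel of $B$ is continuous on $[0,\infty)^2$, with $B(0,0)=0\neq B(0,1)$.
So $B$ is not negative semidefinite, and $\cb>0$. Finally,
$$
-B(a,b)=\frac{\sin(a^2-b^2)}{\pi(a^2-b^2)}\Big(2\sqrt{ab}+(\sqrt a-\sqrt b)^2\Big).
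$$
The first term is a positive semidefinite kernel. Schur's test with the weight
$b^{-1/2}$ bounds the norm of the second by
$\int_0^\infty\frac{(1-\sqrt b)^2}{\pi|1-b^2|}\frac{\mathrm{d}b}{\sqrt b}
=\frac{2\ln2}{\pi}<\frac12$.
\end{proof}

A classical particle that starts on the half-line stays there in at least one
direction of time. For it, the lower bound in the lemma would be $1$.

\subsection{A trace inequality}

\begin{Theorem}
\label{th_trace}
Let $\Omega$, $\Gamma$ and $K$ be as above.
\begin{enumerate}[(i)]
\item Every null sequence of unit vectors $f_n\in L^2(K)$ satisfies
\begin{equation}
\label{ess}
\liminf_{n\to\infty}\int_0^T\!\!\int_\Gamma|p_{f_n}|^2\ \ge\ \frac{1-\cb}{4}.
\end{equation}
\item There is a constant $C$ such that $\|f\|\le C\|\WG f\|$ for all
$f\in L^2(K)$.
\item In the half-sphere case, $(1-\cb)/4$ is the minimum of the essential
spectrum of $\WG^*\WG$ for every $R$. It is also the limit of
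$\min\spec(\WG^*\WG)$ as $R\to0$.
\end{enumerate}
\end{Theorem}

\subsection{Nudging}

We now consider the half-sphere case, so that $T=2$. Let $f_0\in L^2(K_R)$ be
the object, $p_{\rm data}=\WG f_0$ the data, $\delta_\Gamma$ the surface measure
on $\Gamma$, and $k>0$ the gain.

\begin{Definition}[Iterate of BFN with a surface feedback]
\label{def_bfn}
Let $f_{0,1}\in L^2(K_R)$ be an estimate of $f_0$.
\begin{enumerate}
\item {\sf [Forward evolution]} Compute $v_{f_{0,1}}$ up to time $T$.
\item {\sf [Backward evolution]} From its Cauchy data at time $T$, solve down to
time $0$ the equation
$$
\Box\tilde v=k\,\delta_\Gamma\,(\partial_t\tilde v-p_{\rm data}).
$$
\item {\sf [Update]} Set $f_{0,2}=\one_{K_R}\partial_t\tilde v(0)$.
\end{enumerate}
\end{Definition}

The pressure $\tilde p=\partial_t\tilde v$ solves
$\Box\tilde p=k\delta_\Gamma\partial_t(\tilde p-p_{\rm data})$. This is the
algorithm of~\cite{BoM}, with $\delta_\Gamma$ in place of the smooth cutoff by
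which the surface is thickened there. We measure errors in $L^2$, because the
truncation in the last step does not preserve $H^1$.

The new error is a linear function of the old one:
$f_{0,2}-f_0=M(f_{0,1}-f_0)$. The best one-step rate is $\|M\|$, and the
worst-case asymptotic rate is the spectral radius of $M$. Set
$$
s_*=s_*(k)=1-\frac{k}{2+k}\,\frac{1-\cb}{2}\ >\ \frac{1+\cb}{2}.
$$

\begin{Theorem}
\label{th_bfn}
In the half-sphere case, let $k>0$ and $0<R<1$.
\begin{enumerate}[(i)]
\item The algorithm converges geometrically: $\|M\|<1$.
\item There is a null sequence of unit vectors with $Mf_n=s_*f_n+o(1)$. In
particular, $\|M^j\|\ge s_*^{\,j}$ for every $j\ge1$.
\item If $R<7/9$, the essential spectral radius of $M$ equals $s_*$. For fixed
$k$, the spectral radius of $M$ tends to $s_*$ as $R\to0$.
\end{enumerate}
\end{Theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
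\section[Proof of Theorem 2]{Proof of Theorem~\ref{th_trace}}
\label{proof_trace}

The difficulty comes from waves that travel along the base. For these waves we
compare the data with the energy that crosses the cap,
$$
F(f)=-\re\int_0^T\!\!\int_\Gamma\partial_Nv_f\,\overline{\partial_tv_f},
$$
where $N$ is the outer normal.

\subsection{An exact formula for the energy flux}

Fix a compact convex set $K_0\subset\Omega_0$. We regard a function $f$ on
$K_0\times(0,\infty)$ as an $\HH$-valued function of $x'$, and we propagate it in
the horizontal variables only:
$$
\varphi_f(\tau,y)=\frac1{2\pi i\tau}\int e^{i|y-x'|^2/(2\tau)}f(x')\ud x'\in\HH,
\qquad y\in\R^2.
$$
Let $N'$ and $\mathrm{d}\sigma$ be the outer normal and the length element of
$\partial\Omega_0$. For a bounded, strongly continuous family
$(Q(\tau))_{\tau\ne0}$ of self-adjoint operators on $\HH$, put
$$
\Phi_Q(f)=\int_\R\sgn(\tau)\int_{\partial\Omega_0}
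\im\scal{Q(\tau)\partial_{N'}\varphi_f}{\varphi_f}_\HH\ud\sigma\ud\tau .
$$
For $m\in\Omega_0$ and $\xi\in\R^2\setminus\{0\}$, let
$\tau_-(m,\xi)<0<\tau_+(m,\xi)$ be the two values of $\tau$ such that
$m+\tau\xi\in\partial\Omega_0$. They are smooth, and homogeneous of degree $-1$
in $\xi$.

\begin{Lemma}
\label{lem_flux}
Let $f\in L^2(K_0;\HH)$. The constants below depend only on $\Omega_0$ and $K_0$.
\begin{enumerate}[(a)]
\item On smooth functions, $\Phi_Q$ is the quadratic form of the Weyl
quantization of the operator-valued symbol $q=Q(\tau_+)+Q(\tau_-)$.
\item One has $|\Phi_Q(f)|\le C\sup\|Q\|\,\|f\|^2$. If $Q\ge0$ and $f$ is
supported in $\{|x'-x_0'|\le\delta\}$ with $x_0'\in K_0$, then
$\Phi_Q(f)\ge-C\delta\sup\|Q\|\,\|f\|^2$.
\item If $f$ also has compact support in $\Omega$, then $4F(f)=\Phi_P(f)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For smooth $f$ and a self-adjoint $A$, consider the Wigner function
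$$
\varrho_A(m,\xi)=(2\pi)^{-2}\int e^{-ih\cdot\xi}
\scal{Af(m+h/2)}{f(m-h/2)}_\HH\ud h.
$$
It vanishes for $m\notin K_0$ and decays rapidly in $\xi$, uniformly for
$\|A\|\le1$. Since $|y-m-h/2|^2-|y-m+h/2|^2=-2h\cdot(y-m)$, we have
$$
\scal{A\varphi_f}{\varphi_f}_\HH=\frac1{\tau^2}\int\varrho_A(m,\xi)\ud m,\qquad
\im\scal{A\partial_{N'}\varphi_f}{\varphi_f}_\HH
=\frac1{\tau^2}\int N'\!\cdot\xi\ \varrho_A(m,\xi)\ud m,
$$
where $\xi=(y-m)/\tau$. For each sign of $\tau$, the map $(\tau,y)\mapsto\xi$ is
a diffeomorphism onto $\R^2\setminus\{0\}$, and
$\mathrm{d}\xi=|\tau|^{-3}N'\cdot(y-m)\ud\sigma\ud\tau$. Therefore
\begin{equation}
\label{weyl}
\Phi_Q(f)=\iint\varrho_{q(m,\xi)}(m,\xi)\ud m\ud\xi .
\end{equation}

(b) By the same change of variables,
$\iint\|\varphi_f\|_\HH^2|\tau|^{-1}\ud\sigma\ud\tau$ is the quadratic form with
scalar Weyl symbol $\sum_\pm\big(N'(y_\pm)\cdot(y_\pm-m)\big)^{-1}$, where
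$y_\pm=m+\tau_\pm\xi$. This symbol is smooth and homogeneous of degree $0$, so
the integral is at most $C\|f\|^2$. Moreover,
$$
\partial_{N'}\varphi_f=\frac i\tau\Big(N'\cdot(y-x_0')\,\varphi_f
-N'\cdot\varphi_{(x'-x_0')f}\Big),\qquad N'\cdot(y-x_0')>0.
$$
Both claims follow from the Cauchy--Schwarz inequality, since the first term
contributes a nonnegative quantity when $Q\ge0$.

(c) By density we may assume that $f$ is smooth and supported in $\{x_3>0\}$.
Let $\psi=e^{i\tau\Delta/2}f$ in $\R^3$, and let
$\mathbf j=\im(\bar\psi\nabla\psi)$ be its probability current. We use the
classical substitution $s=t^2/2$. For $y\in\Gamma$, Kirchhoff's formula gives
$$
\psi(\tau,y)=4\pi(2\pi i\tau)^{-3/2}\,\check v(1/\tau,y),\qquad
\check v(\lambda,y)=\int_0^\infty e^{i\lambda s}v_f(\sqrt{2s},y)\ud s.
$$
By Plancherel's formula in the variable $s$,
$$
-\re\int_0^\infty\nabla v_f\,\overline{\partial_tv_f}\ud t
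=\frac1{2\pi}\int_\R\lambda\im\big(\overline{\check v}\,\nabla\check v\big)\ud\lambda
=\frac14\int_\R\sgn(\tau)\,\mathbf j\ud\tau .
$$
Thus $4F(f)$ is the flux of $\int\sgn(\tau)\,\mathbf j\ud\tau$ through $\Gamma$.

Let $U$ be either $\Omega\cap\{x_3>0\}$ or $\Omega_0\times(0,\infty)$. The
integral $\int_U|\psi|^2$ equals $\|f\|^2$ at $\tau=0$ and tends to $0$ as
$\tau\to\pm\infty$. Since $\partial_\tau|\psi|^2+\operatorname{div}\mathbf j=0$,
the flux through $\partial U$ is $2\|f\|^2$ in both cases. The two sets have the
same base. So the flux through $\Gamma$ equals the flux through
$\partial\Omega_0\times(0,\infty)$. The latter is $\Phi_P(f)$, because
$\psi=e^{i\tau\partial_3^2/2}\varphi_f$.
\end{proof}

\subsection{A smooth minorant}

By Lemma~\ref{lem_bm}, the symbol of $\Phi_P$ is at least $1-\cb$. However,
$P(\tau)$ is not smooth in operator norm, so G\aa rding's inequality does not
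apply. We replace $P$ by a smooth family that loses almost nothing.

\begin{Lemma}
\label{lem_minorant}
Let $\varepsilon>0$ and $\Lambda\ge1$. There is a self-adjoint family
$Q(\tau)\le P(\tau)$, smooth in norm, with
$\sup_\tau\|(\tau\partial_\tau)^jQ\|<\infty$ for all $j\ge0$, and such that
$$
Q(\tau)+Q(\tau')\ge1-\cb-\varepsilon\qquad\text{if }\ \tau'<0<\tau
\ \text{ and }\ \Lambda^{-1}\le|\tau/\tau'|\le\Lambda .
$$
\end{Lemma}

\begin{proof}
We first show that, for $X\ge1$,
\begin{equation}
\label{far}
\scal{P(\tau)g}{g}\ge\scal{\Pi_{\sgn\tau}g}{g}-CX^{-2}\|g\|^2
\qquad\text{if }\supp g\subset[X|\tau|^{1/2},\infty).
\end{equation}
By dilation and complex conjugation we may take $\tau=1$. Let
$b(z)=\chi_0(z/X)e^{iz^2/2}$. For $\zeta<0$, two integrations by parts give
$|\hat b(\zeta)|\le CX^{-1}(X+|\zeta|)^{-2}$. Consider the contractions
$A_1=\one_{\{D_z>0\}}$ and $A_2=\one_{\{D_z<0\}}\,b$ of $L^2(\R)$. By Young's
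inequality, $\|A_2A_1^*\|\le\int_{-\infty}^0|\hat b|\le CX^{-2}$. The operator
$A_1^*A_1+A_2^*A_2$ has the same norm as the matrix $(A_iA_j^*)_{i,j}$, so
$$
\|A_1g\|^2+\|A_2g\|^2\le(1+CX^{-2})\|g\|^2.
$$
This is~\eqref{far}, since $\|A_2g\|^2=\|g\|^2-\scal{P(1)g}{g}$
by~\eqref{formula_P}.

Next we use a quadratic partition of unity that varies slowly in $\ln z$. Let
$\vartheta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on
$[2,\infty)$. For small $\delta>0$, let $\chi_1$ and $\chi_2$ be the cosine and
the sine of $\vartheta\big(\delta\ln(z/|\tau|^{1/2})\big)$. The kernels of the
commutators $[\chi_i,P(\tau)]$ are bounded by $C\delta|\ln(a/b)|/|a-b|$, so
their norms are $O(\delta)$ by Schur's test. Hence
$P=\chi_1P\chi_1+\chi_2P\chi_2+O(\delta)$. By~\eqref{far} with $X=e^{1/\delta}$,
$$
Q(\tau):=\chi_1P(\tau)\chi_1+\chi_2\Pi_{\sgn\tau}\chi_2-C_0\delta\ \le\ P(\tau)
$$
for a suitable absolute constant $C_0$.

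For each sign of $\tau$, the multipliers $E_\tau\chi_1$ and $\chi_2$ are
functions of $z/|\tau|^{1/2}$ whose derivatives $(z\partial_z)^j$ are all
bounded. This gives the smoothness. Finally, the cutoffs attached to $\tau$ and
to $\tau'$ differ by $O(\delta\ln\Lambda)$ in the uniform norm.
Lemma~\ref{lem_bm} and $\Pi_++\Pi_-=1$ then yield
$$
Q(\tau)+Q(\tau')\ge(1-\cb)\chi_1^2+\chi_2^2-C\delta(1+\ln\Lambda),
$$
and it remains to take $\delta$ small.
\end{proof}

\subsection{Horizontal sequences}
\label{horizontal}

We use the defect measures of G\'erard and Tartar~\cite{Ge,Ta}, and we extract
subsequences without mention. A null sequence $g_n$ has a positive measure $\nu$
on the cosphere bundle, such that $\scal{Ag_n}{g_n}\to\int a\ud\nu$ for every
classical pseudodifferential operator $A=\Op(a)$ of order $0$. The sequence
$Ag_n$ has measure $|a|^2\nu$. In a chart, this extends to products of
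continuous functions and of Fourier multipliers that are continuous on the unit
sphere and homogeneous of degree $0$. If two null sequences have mutually
singular measures, their scalar product tends to $0$.

Write $W=W_++W_-$, where $W_\pm f$ is the trace of $\frac12e^{\mp it|D|}f$.
By~\cite[Proposition~3]{SU}, these are Fourier integral operators of order $0$,
associated with the graphs of the maps
$$
\gamma_\pm(x,\xi)=\big(t_\pm,\ y_\pm;\ \mp|\xi|,\ \xi|_{T_{y_\pm}S}\big),\qquad
y_\pm=x\pm t_\pm\xi/|\xi|\in S,\quad t_\pm>0.
$$
These maps are injective and have disjoint ranges. If $(\omega,\eta)$ are dual
to $(t,y)$, the angle of incidence $\theta$ is given by
$\cos\theta=(1-|\eta|^2/\omega^2)^{1/2}$. It stays away from $\pi/2$ for $x$ in
a compact subset of $\Omega$, and symbols that involve $\theta$ are cut off
accordingly. Let $f_n$ be a null sequence supported in a fixed compact subset of
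$\Omega$, with measure $\mu$. The calculus of these operators gives:
\begin{gather}
W_\pm f_n\ \text{ has measure }\ (4\cos\theta)^{-1}(\gamma_\pm)_*\mu,
\label{push}\\
-\partial_Nv_{f_n}=\Op(\cos\theta)Wf_n+o(1),\qquad
W(\chi f_n)=\Op(\tilde\chi)Wf_n+o(1).
\label{egorov}
\end{gather}
Here $\chi\in C_0^\infty(\Omega)$ and $\tilde\chi\circ\gamma_\pm=\chi$.

The critical sets are
$$
\Sigma=\{(x,\xi):x\in\Omega,\ x_3=\xi_3=0\},\qquad
\Sigma'=\gamma_+(\Sigma)\cup\gamma_-(\Sigma).
$$
Away from $\Sigma$ the visibility condition holds:
\begin{equation}
\label{visible}
x_3\ge0\ \text{ and }\ (x,\xi)\notin\Sigma\quad\Longrightarrow\quad
y_+\in\Gamma\ \text{ or }\ y_-\in\Gamma .
\end{equation}
We call a null sequence \emph{horizontal} if its measure is supported in a
compact subset of $\Sigma$, or of $\Sigma'$ for a sequence on $(0,T)\times S$.
The next lemma says that the rim does not spread the measure of such a sequence.

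\begin{Lemma}
\label{lem_rim}
Let $g_n$ be a horizontal sequence on $(0,T)\times S$, with measure $\nu$. Then
$[A,\one_\Gamma]g_n=o(1)$ for every pseudodifferential operator $A$ of order
$0$, and the measure $\nu_\Gamma$ of $\one_\Gamma g_n$ satisfies
$\nu_\Gamma\le\nu$.
\end{Lemma}

\begin{proof}
After a partition of unity, we work in coordinates $(t,\sigma,z)$ with $z=x_3$,
and with dual variables $(\omega,\ell,\zeta)$. Both measures are carried by
$\{z=0\}$. A horizontal outgoing direction is determined by its component along
the rim. So a point of $\Sigma'$ is determined by $t$, $\sigma$ and the
direction of $(\omega,\ell)$.

Call \emph{tangential} a finite sum of operators $b(t,\sigma)m(D_t,D_\sigma)$,
with $b$ continuous and $m$ continuous on the unit circle and homogeneous of
degree $0$. Tangential operators commute with $\one_\Gamma=\one_{\{z>0\}}$. By
the Stone--Weierstrass theorem, their symbols are dense among the continuous
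functions on $\supp\nu$. They obey the usual calculus on sequences whose measure
does not charge $\{\omega=\ell=0\}$.

We need one Fourier estimate. Let $\beta\in\R$, $\delta>0$ and $\Lambda\ge2$. If
$h$ has its spectrum in $\{|\zeta-\beta\omega|\le\delta|\omega|\}$, then
\begin{equation}
\label{tail}
\big\|\one_{\{|D_z-\beta D_t|>\Lambda\delta|D_t|\}}\one_\Gamma h\big\|^2
\le\Lambda^{-1}\|h\|^2 .
\end{equation}
Indeed, for fixed $(\omega,\ell)$ the kernel of this operator has modulus
$(2\pi|\zeta-\zeta'|)^{-1}$, and the square of its Hilbert--Schmidt norm is at
most $\pi^{-2}(\Lambda-1)^{-1}$.

Taking $\beta=0$, $\delta$ large and $\Lambda\to\infty$, we see that
$\nu_\Gamma$ does not charge $\{\omega=0\}$. Now let $\delta$ be small. Choose
finitely many tangential operators $A_j$ with $\sum|a_j|^2=1$, whose symbols
have supports of diameter at most $\delta$ in the tangential variables. Refining
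them if necessary, we may assume that $|\zeta/\omega-\beta_j|<\delta$ on
$\supp\nu\cap\supp a_j$, for some constants $\beta_j$. We have
$A_j\one_\Gamma g_n=\one_\Gamma A_jg_n$. So $|a_j|^2\nu_\Gamma$ vanishes if
$\supp a_j$ misses $\supp\nu$. For the other indices, \eqref{tail} with
$\Lambda=\delta^{-1/2}$ gives
$$
\int_{|\zeta/\omega-\beta_j|>\sqrt\delta}|a_j|^2\ud\nu_\Gamma
\le\sqrt\delta\int|a_j|^2\ud\nu .
$$
Summing over $j$ and letting $\delta\to0$, we find that $\nu_\Gamma$ is carried
by $\supp\nu$.

Consequently, on both $g_n$ and $\one_\Gamma g_n$, the operator $A$ can be
replaced by a tangential operator, with an error that is arbitrarily small in
the limit. This proves $[A,\one_\Gamma]g_n=o(1)$. It follows that
$\|A\one_\Gamma g_n\|\le\|Ag_n\|+o(1)$ for all $A$, that is, $\nu_\Gamma\le\nu$.
\end{proof}

We also need to isolate the horizontal part of a sequence without leaving the
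upper half-space.

\begin{Lemma}
\label{lem_split}
Let $f_n\in L^2(K)$ be null, with measure $\mu$, and let $U\Subset\Omega$ be an
open neighbourhood of $K$. Then $f_n=f_n^0+f_n^1$, where $f_n^0$ and $f_n^1$ are
null, are supported in $U\cap\{x_3\ge0\}$, and have measures $\one_\Sigma\mu$
and $\one_{\Sigma^c}\mu$.
\end{Lemma}

\begin{proof}
Let $\chi\in C_0^\infty(U)$ equal $1$ on $K$, and set
$$
A_j=\chi(x)\,e^{-jx_3^2}\,\frac{|D'|}{|D'|+ijD_3}.
$$
For fixed $\xi'\ne0$, the multiplier is the convolution in $x_3$ with
$\alpha e^{-\alpha x_3}\one_{\{x_3>0\}}$, where $\alpha=|\xi'|/j$. So it
preserves the condition that the support lie in $\{x_3\ge0\}$. The symbols $a_j$
are continuous and uniformly bounded, and over $K$ they tend pointwise to
$\one_\Sigma$. The sequences $A_jf_n$ and $f_n-A_jf_n$ have measures
$|a_j|^2\mu$ and $|1-a_j|^2\mu$. We take $f_n^0=A_{j(n)}f_n$, with
$j(n)\to\infty$ slowly enough.
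\end{proof}

\subsection{Energy inequality}

\begin{Proposition}
\label{prop_key}
Let $f_n$ be horizontal and supported in a fixed compact subset of
$\Omega\cap\{x_3\ge0\}$. Let $\mu$ be its measure, and $\nu_\Gamma$ the measure
of $\WG f_n$. Then
$$
\frac{1-\cb}{4}\,\mu(\Sigma)\ \le\ \lim F(f_n)=\int\cos\theta\ud\nu_\Gamma\
\le\ \frac12\,\mu(\Sigma).
$$
\end{Proposition}

\begin{proof}
By~\eqref{egorov} and Lemma~\ref{lem_rim},
\begin{equation}
\label{local_flux}
F(\chi f_n)\longrightarrow\int|\tilde\chi|^2\cos\theta\ud\nu_\Gamma,
\qquad\chi\in C_0^\infty(\Omega).
\end{equation}
This gives the equality. The upper bound follows from~\eqref{push} and
$\nu_\Gamma\le\nu$.

For the lower bound, let $Z\subset\Omega_0\times\{0\}$ be the projection of
$\supp\mu$. Choose $K_0$ such that $K_0\times\{0\}$ is a neighbourhood of $Z$ in
the plane. Let $\Lambda$ bound $|\tau_+/\tau_-|^{\pm1}$ for $m$ near $K_0$. Fix
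$\varepsilon>0$, and take $Q$ from Lemma~\ref{lem_minorant}. For $m$ near $K_0$
and $|\xi|\ge1$, the function $q=Q(\tau_+)+Q(\tau_-)$ is an operator-valued
symbol of class $S^0_{1,0}$, and $q\ge1-\cb-\varepsilon$. The region $|\xi|\le1$
contributes an operator with a smooth kernel. The symbolic calculus holds for
symbols with values in the bounded operators on $\HH$~\cite[\S18.1]{Ho}.
Applied to the square root of $q-(1-\cb-2\varepsilon)$, it gives G\aa rding's
inequality
$$
\Phi_Q(h)\ge(1-\cb-2\varepsilon)\|h\|^2
-C_\varepsilon\|\langle D'\rangle^{-1/2}h\|^2,\qquad h\in L^2(K_0;\HH).
$$

Take finitely many real cutoffs $\chi_j$ with $\sum\chi_j^2=1$ on $Z$, supported
in balls of a small radius $\delta$ centred on $Z$. Let $h=\chi_jf_n$. This
sequence is null and its measure is carried by $\{\xi_3=0\}$, so
$\langle D'\rangle^{-1/2}h=o(1)$. By Lemma~\ref{lem_flux},
$$
4F(h)=\Phi_{P-Q}(h)+\Phi_Q(h)\ge(1-\cb-2\varepsilon-C\delta)\|h\|^2-o(1),
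$$
with $C$ independent of $\delta$. We sum over $j$ and use~\eqref{local_flux}.
Then we let $\delta\to0$, and finally $\varepsilon\to0$.
\end{proof}

\subsection{End of the proof}
\label{end_trace}

\emph{Proof of (i).} Split $f_n$ as in Lemma~\ref{lem_split}. The measure of
$\WG f_n^0$ is carried by $\Sigma'$, which the measure of $Wf_n^1$ does not
charge. Hence
$$
\|\WG f_n\|^2=\|\WG f_n^0\|^2+\|\WG f_n^1\|^2+o(1).
$$
By Proposition~\ref{prop_key} and $\cos\theta\le1$, the limit of the first term
is at least $\frac14(1-\cb)\mu(\Sigma)$. By~\eqref{push} and~\eqref{visible},
and since $\Gamma$ is open, the limit of the second is at least
$\frac14\mu(\Sigma^c)$. As $\mu$ has mass $1$, this proves~\eqref{ess}.

\emph{Proof of (ii).} We use the uniqueness theorem of~\cite{FPR} (see
also~\cite[Theorem~2]{SU}): if $f\in C_0^\infty(\Omega)$ and $p_f$ vanishes at
all times on a nonempty open subset of the strictly convex surface $S$, then
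$f=0$. It implies that $\WG$ is injective on $L^2(K)$. Indeed, if $\WG f=0$,
then $p_f$ vanishes on $\R\times\Gamma$, and we apply the theorem to the
convolution of $p_f$ in time with an even mollifier of small support.

If (ii) failed, there would be unit vectors $f_n$ with $\WG f_n\to0$. By
injectivity they would form a null sequence, and this contradicts (i).

\emph{Proof of (iii).} Take $a\in C_0^\infty(\R^2)$ and
$g\in C_0^\infty(0,\infty)$ of norm $1$, and consider the beam
\begin{equation}
\label{beam}
f_\lambda(x)=\lambda^{3/4}e^{i\lambda x_1}\,a(\lambda^{1/2}x')\,
g(\lambda^{1/2}x_3),\qquad\lambda\to\infty.
\end{equation}
It has norm $1$, and it is supported in $K_R$ for large $\lambda$. Its measure
is the Dirac mass at $(0,e_1)\in\Sigma$, where $\cos\theta=1$. So
$\|\WG f_\lambda\|^2=F(f_\lambda)+o(1)$ by Proposition~\ref{prop_key}. Let
$\varrho$ be the Wigner function of $a$, which is integrable and has integral
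$1$. After rescaling, Lemma~\ref{lem_flux}(c) and~\eqref{weyl} give
$$
4F(f_\lambda)=\sum_\pm\iint\varrho(m,\xi)\,
\Big\langle P\big(\tau_\pm(\lambda^{-1/2}m,\ e_1+\lambda^{-1/2}\xi)\big)g,
\ g\Big\rangle\ud m\ud\xi .
$$
By dominated convergence, this tends to $\scal{(P(1)+P(-1))g}{g}$. By
Lemma~\ref{lem_bm}, the infimum of this limit over $g$ is $1-\cb$. A diagonal
argument yields a null sequence of unit vectors $f_n$, with measure
$\delta_{(0,e_1)}$, such that $\|\WG f_n\|^2\to(1-\cb)/4$.

By (i), the negative part of $\WG^*\WG-(1-\cb)/4$ is compact. It therefore maps
$f_n$ to $o(1)$, and then so does the positive part:
\begin{equation}
\label{weyl_seq}
\WG^*\WG f_n=\frac{1-\cb}{4}\,f_n+o(1).
\end{equation}
This proves the first assertion. The second follows from it and from (i),
because unit vectors supported in $K_{R_n}$, with $R_n\to0$, form a null
sequence in $L^2(K_{1/2})$. \qed

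\begin{Remark}
The sharp edge of the set of sensors is essential. If the data are multiplied by
a continuous weight $\phi$ that vanishes on the rim, the beams~\eqref{beam}
satisfy $\phi Wf_\lambda\to0$, and Lipschitz stability in $L^2$ is lost.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section[Proof of Theorem 4]{Proof of Theorem~\ref{th_bfn}}
\label{proof_bfn}

From now on $S$ is the unit sphere. Fix $R'$ and $T'$ with $1+R<1+R'<T'<2$, and
let $I=(0,T')$. The condition $R<7/9$ is equivalent to
$1+R<2\sqrt{2(1-R^2)}$. When it holds, we also require
\begin{equation}
\label{window}
T'<2\sqrt{2(1-R'^2)}.
\end{equation}
The feedback vanishes for $t>1+R$, so we may start the backward evolution at
time $T'$.

\subsection{Solution of the backward nudging equation}

For $g\in L^2(I\times\Gamma)$, consider
\begin{equation}
\label{backward}
\Box w=k\,\delta_\Gamma(\partial_tw+g),\qquad w(T')=\partial_tw(T')=0.
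\end{equation}
This problem has a unique finite energy solution with
$\partial_tw|_\Gamma\in L^2(I\times\Gamma)$, and the energy identity holds. This
is the well-posedness theorem of~\cite{WT}, applied in a large ball; it only
requires the trace on $\Gamma$ to be bounded from $H^1$ to $L^2$. Set
$$
Gg=g+\partial_tw|_\Gamma .
$$
The energy identity reads $\EE(w)(0)=2k\big(\re\scal{Gg}{g}-\|Gg\|^2\big)$, so
$\|G\|\le1$.

Let $v$ and $v'$ be free waves of finite energy, whose time derivatives have
traces $g$ and $g'$ in $L^2(I\times\Gamma)$. Multiplying~\eqref{backward} by
$\overline{\partial_tv'}$ gives $\EE(w,v')(0)=-k\scal{Gg}{g'}$. Hence $u=v+w$
satisfies
$$
\EE(u,v')(0)=\EE(v,v')-k\scal{Gg}{g'},\qquad\EE(u)(0)=\EE(v)-2k\|Gg\|^2.
$$
In particular, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{passive}
\big|\EE(v)-k\scal{Gg}{g}\big|\le\EE(v).
\end{equation}
If $f=f_{0,1}-f_0$ and $v=v_f$, then $u$ is the error $\tilde v-v_{f_0}$ of the
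backward evolution. Therefore
\begin{equation}
\label{formula_M}
M=1-k\,\WG^*G\WG,\qquad\|Mf\|^2\le\|f\|^2-2k\|G\WG f\|^2.
\end{equation}

For $h\in C_0^\infty(\R\times S)$, let $w_+$ and $w_-$ be the retarded and the
advanced solutions of $\Box w_\pm=h\,\delta_S$, and put
$V_\pm h=\pm\partial_tw_\pm|_S$. Then
\begin{equation}
\label{inverse}
G(h+k\one_\Gamma V_-h)=h,\qquad G^*(h+k\one_\Gamma V_+h)=h,
\qquad h\in C_0^\infty(I\times\Gamma).
\end{equation}
The first identity holds because $kw_-$ solves~\eqref{backward} with
$g=h+k\one_\Gamma V_-h$. For the second, let $w$ solve~\eqref{backward} with an
arbitrary $g$. Then $\EE(w,w_+)$ vanishes at both ends of $I$, which gives
$k\scal{Gg}{V_+h}+\scal{Gg-g}{h}=0$.

\subsection{The feedback at high frequency}

The operators $V_\pm$ are diagonal. If $Y$ is a spherical harmonic of degree $l$
and $\lambda>0$, then $V_+$ multiplies $e^{-i\lambda t}Y$ by
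$$
\frac{\pi\lambda}{2}J_\alpha(\lambda)H^{(1)}_\alpha(\lambda),\qquad\alpha=l+\tfrac12.
$$
Changing the sign of the frequency, or passing to $V_-$, conjugates this
multiplier. We use two classical properties of Bessel
functions~\cite[\S\S10.19--10.20]{NIST}.

First, the uniform Airy expansions give
$|J_\alpha(\lambda)H^{(1)}_\alpha(\lambda)|\le C|\lambda^2-\alpha^2|^{-1/2}$ for
all such $\lambda$ and $\alpha$. With $L=\partial_{tt}-\Delta_S+\frac14$, this
implies
\begin{equation}
\label{glancing}
\|V_\pm Lb\|\le C\|b\|_{H^2(\R\times S)}.
\end{equation}
Second, where $\sin\theta=\alpha/\lambda$ is bounded by a constant less than
$1$, Debye's expansion shows that the multiplier equals
$(1+e^{2i\Psi})/(2\cos\theta)+O(1/\lambda)$, with
$$
\Psi=\sqrt{\lambda^2-\alpha^2}-\alpha\arccos(\alpha/\lambda)-\pi/4,\qquad
\partial_\lambda\Psi=\cos\theta.
$$
In this region, $V_\pm$ is thus the sum of $\Op(1/(2\cos\theta))$, of a lower
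order term, and of a Fourier integral operator of order $0$. The last one moves
singularities along a chord of the sphere, from time $t$ to time
$t\pm2\cos\theta$.

Call a null sequence on $I\times S$ \emph{regular} if its measure is supported
in the union of the sets $\gamma_\pm(\{|x|\le R'\})$, and if either the sequence
is horizontal or its measure has no mass over the rim. The conclusions of
Lemma~\ref{lem_rim} hold for every regular sequence. In the second case this is
seen by approximating $\one_\Gamma$ with smooth functions. Let
$$
\TT=\Op\Big(\frac{2\cos\theta}{2\cos\theta+k}\Big).
$$
Its symbol is the transmission coefficient of the feedback surface.

\begin{Lemma}
\label{lem_G}
Let $g_n$ be regular.
\begin{enumerate}[(a)]
\item There are $h_n\in C_0^\infty(I\times\Gamma)$ such that
$h_n=\one_\Gamma g_n+o(1)$ and $V_\pm h_n$ are bounded in $L^2$.
\item One has $G\one_\Gamma g_n=\one_\Gamma\TT g_n+o(1)$. If $R<7/9$, the same
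holds with $G^*$ in place of $G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We start with a strip estimate. If $\rho$ is bounded and compactly supported on
$\R$, then every regular sequence $r_n$ satisfies
\begin{equation}
\label{strip}
\rho(\langle D_t\rangle x_3)\,r_n=o(1).
\end{equation}
If there is no mass over the rim, this holds because the time frequencies of
$r_n$ tend to infinity. If $r_n$ is horizontal, use the longitude and $z=x_3$ as
coordinates. Then $\zeta=0$ on $\Sigma'$. So for each $\delta>0$, up to $o(1)$,
the spectrum of $r_n$ lies in $\{|\zeta|\le\delta|\omega|\}$. For fixed
$\omega$, Bernstein's inequality in $z$ bounds the fraction of the mass that
lies in $\{|z|\le C/\langle\omega\rangle\}$ by $C\delta$. This
proves~\eqref{strip}.

(a) Let $\nu$ be the measure of $g_n$. The operator $L$ is elliptic near
$\supp\nu$. Applying a microlocal parametrix to $g_n$, we get functions
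$\beta_n$ with $L\beta_n=g_n+o(1)$, supported in a fixed compact subset of
$I\times S$. They are bounded in $H^2$ and tend to $0$ in $H^1$. Their second
derivatives are regular, with measures at most $C\nu$. Let
$\chi\in C_0^\infty(I)$ equal $1$ on their supports, and set
$$
b_n=\chi(t)\,\chi_0(\langle D_t\rangle x_3)\,\beta_n .
$$
By Leibniz' rule and~\eqref{strip}, $Xb_n=\one_\Gamma X\beta_n+o(1)$ for every
differential operator $X$ of order at most $2$. The function $b_n$ belongs to
$H^2$ and is supported in $\supp\chi\times\overline\Gamma$. After a modification
that tends to $0$ in $H^2$, we may thus assume $b_n\in C_0^\infty(I\times\Gamma)$.
Put
$$
h_n=Lb_n=\one_\Gamma g_n+o(1).
$$
Let $A$ be a microlocal cutoff equal to $1$ near $\supp\nu$ and supported in a
small neighbourhood of it. By Lemma~\ref{lem_rim}, the second derivatives of
$b_n$ have measures at most $C\nu$, so $b_n-Ab_n\to0$ in $H^2$.
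By~\eqref{glancing},
\begin{equation}
\label{cut}
V_\pm h_n=V_\pm LAb_n+o(1)=V_\pm Ah_n+o(1),
\end{equation}
and the right-hand side is bounded.

(b) For $|x|\le R'$ we have $t_++t_-=2\cos\theta$ and $t_+t_-=1-|x|^2$. At the
point $\gamma_\pm(x,\xi)$, where $t=t_\pm$, it follows that
$$
t-2\cos\theta=-t_\mp<0,\qquad t+2\cos\theta=2t_\pm+t_\mp\ge2\sqrt{2(1-R'^2)}.
$$
So in~\eqref{cut} the chord term of $V_-$ is $o(1)$ on $I\times S$.
Under~\eqref{window}, so is the chord term of $V_+$. In these cases
$V_\pm h_n=\Op(1/(2\cos\theta))h_n+o(1)$ on $I\times S$.

We apply this construction to the regular sequence $\TT g_n$. We get
$h_n=\one_\Gamma\TT g_n+o(1)$ and, by Lemma~\ref{lem_rim},
$h_n+k\one_\Gamma V_\pm h_n=\one_\Gamma g_n+o(1)$. We conclude
by~\eqref{inverse} and $\|G\|\le1$.
\end{proof}

\subsection{End of the proof}

\emph{Proof of (i).} By~\eqref{formula_M}, $\|M\|\le1$. Suppose that $\|f_n\|=1$
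and $\|Mf_n\|\to1$. Then $G\WG f_n\to0$. By~\eqref{inverse},
$$
\scal{\WG f_n}{h}=\scal{G\WG f_n}{h+kV_+h},\qquad h\in C_0^\infty(I\times\Gamma).
$$
For fixed $h$ the right-hand side tends to $0$. Since $\WG$ is injective, $f_n$
is null. By Lemma~\ref{lem_G}(a), the same identity gives
$\scal{\WG f_n}{g_n}\to0$ for every regular sequence $g_n$.

Take first $g_n=\chi Wf_n$ with $\chi\in C_0^\infty(\Gamma)$. We find that the
measure of $Wf_n$ vanishes over $\Gamma$. By~\eqref{push} and~\eqref{visible},
$f_n$ is horizontal. We may then take $g_n=Wf_n$, which gives $\WG f_n\to0$.
This contradicts Theorem~\ref{th_trace}.

\emph{Proof of (ii).} Let $f_n$ be the sequence in~\eqref{weyl_seq}. Then $Wf_n$
is horizontal, and $\cos\theta=1$ on the support of its measure. By
Lemma~\ref{lem_G}(b), $G\WG f_n=\frac{2}{2+k}\WG f_n+o(1)$. So
\eqref{formula_M} and~\eqref{weyl_seq} give
$$
Mf_n=\Big(1-\frac{2k}{2+k}\,\frac{1-\cb}{4}\Big)f_n+o(1)=s_*f_n+o(1).
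$$

\emph{Proof of (iii).} Let $R<7/9$. We claim that every null sequence of unit
vectors in $L^2(K_R)$ satisfies
\begin{equation}
\label{numerical}
\limsup|\scal{Mf_n}{f_n}|\le s_* .
\end{equation}
Split $f_n=f_n^0+f_n^1$ by Lemma~\ref{lem_split}, with $U\Subset B(0,R')$. Put
$m_0=\mu(\Sigma)$ and $m_1=1-m_0$. The indicator function of the open set
$O=\{y_+\in\Gamma\}$ is a bounded pointwise limit of smooth symbols. So the same
diagonal argument gives $f_n^1=f_n^++f_n^-$, with supports in $B(0,R')$ and with
measures $\one_O\mu$ and $\one_{\Sigma^c\setminus O}\mu$. By~\eqref{visible},
$y_-\in\Gamma$ almost everywhere for the second measure. Write
$Wf_n=g_n^0+g_n^1+g_n^2$, where
$$
g_n^0=Wf_n^0,\qquad g_n^1=W_+f_n^++W_-f_n^-,\qquad g_n^2=W_-f_n^++W_+f_n^-.
$$
These three sequences have mutually singular measures. The first is horizontal,
and the measure of the second is carried by the points over $\Gamma$, so both
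are regular. By Lemma~\ref{lem_G}(b), used for $G$ or for $G^*$, and by
Lemma~\ref{lem_rim}, all the cross terms
$\scal{G\one_\Gamma g_n^i}{\one_\Gamma g_n^j}$ with $i\ne j$ tend to $0$. Hence
$$
\lim\scal{Mf_n}{f_n}=(m_0-d_0)+\Big(\frac{m_1}2-d_1\Big)+\Big(\frac{m_1}2-d_2\Big),
\qquad d_j=\lim k\scal{G\one_\Gamma g_n^j}{\one_\Gamma g_n^j}.
$$

For $j=0,1$, let $\nu_j$ be the measure of $\one_\Gamma g_n^j$. Then
$$
d_j=\int\frac{2k}{2\cos\theta+k}\,\cos\theta\ud\nu_j,\qquad
\frac{2k}{2+k}\le\frac{2k}{2\cos\theta+k}\le2.
$$
Proposition~\ref{prop_key} gives $0\le m_0-d_0\le s_*m_0$. By~\eqref{push},
$\int\cos\theta\ud\nu_1=m_1/4$, so $0\le m_1/2-d_1\le m_1/(2+k)$. Finally,
$g_n^2$ is the trace of $\partial_tv=\frac12(e^{it|D|}f_n^++e^{-it|D|}f_n^-)$,
where the free wave $v$ satisfies
$\EE(v)=\frac12(\|f_n^+\|^2+\|f_n^-\|^2)\to m_1/2$. So~\eqref{passive} gives
$|m_1/2-d_2|\le m_1/2$. Altogether,
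\begin{equation}
\label{final}
\lim|\scal{Mf_n}{f_n}|\le s_*m_0+\Big(1-\frac{k}{2(2+k)}\Big)m_1\le s_*,
\end{equation}
which proves~\eqref{numerical}.

If $M-z$ is not Fredholm, there is a null sequence of unit vectors on which
either $M-z$ or its adjoint tends to $0$. So $|z|\le s_*$ by~\eqref{numerical}.
Together with (ii), this shows that the essential spectral radius is $s_*$.

For a given $f$, the number $\scal{Mf}{f}$ is the same for all $R$ such that
$\supp f\subset K_R$. Unit vectors supported in $K_{R_n}$, with $R_n\to0$, form
a null sequence in $L^2(K_{1/2})$. By~\eqref{numerical}, the upper limit of the
numerical radius of $M$ as $R\to0$ is at most $s_*$. The spectral radius lies
between $s_*$ and the numerical radius, so it tends to $s_*$. \qed

\begin{Remark}
Let $R<7/9$, and replace $K_R$ by $K_R\cap\{x_3\ge d\}$ with $0<d<R$. The
visibility condition then holds, and the error operator $M_d$ is a compression
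of $M$. We now have $m_0=0$ in~\eqref{final}, so the essential spectral radius
of $M_d$ is at most the geometric optics value $1-k/(2(2+k))$. Still, $M_d\to M$
strongly, so $\liminf_{d\to0}\|M_d^j\|\ge s_*^{\,j}$ for every $j$. Backflow
therefore also limits any fixed number of iterations for bodies that merely come
close to the plane of the rim.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For a constant speed in dimension three, a smooth strictly convex cap stably
determines a body that reaches the plane of its rim and stays away from the
sensors. On the half-sphere, BFN with a surface feedback keeps a geometric rate
of convergence. No choice of the gain improves this rate beyond $(1+\cb)/2$. The
obstruction is a beam that runs along the base, with a vertical profile of
nearly maximal quantum backflow.

Some questions remain. The constant in Theorem~\ref{th_trace}(ii) and the gap
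$1-\|M\|$ are obtained by compactness and are not explicit. For a fixed $R$, we
have not excluded isolated eigenvalues of $M$ of modulus larger than $s_*$. For
$R\ge7/9$ we only have the lower bound on the essential spectral radius, because
a reflected wave can return to the sphere while the data are still nonzero.
Bodies that touch the sensors, and sensor layers of positive thickness, are not
covered.

\end{document}
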